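# Optimal Level Set Teleportation: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set teleportation lets gradient descent (GD) move to any point with the same objective value before it takes a step. The standard rule picks the point with the largest gradient, and its published guarantees for general smooth convex functions are no better than those of GD. We determine what the best rule achieves. Our rule teleports so that the gradient line passes through the center of the set of points that could still be minimizers. GD with line-search then converges as $O(1/K^4)$ on smooth convex functions and needs $O(\kappa^{1/5}\log(1/\epsilon))$ iterations at condition number $\kappa$. Both rates are faster than Nesterov's, although the rule uses neither momentum nor Hessians. With a different center, $O(\sqrt d\log(1/\epsilon))$ iterations suffice for every differentiable, coercive, convex function on $\mathbb R^d$. We prove matching lower bounds for all teleportation rules, including randomized rules with unlimited memory and computation. We also account for the cost of teleporting. With polynomially many queries per iteration, the $\sqrt d$ rate remains attainable, but the best dimension-free rate is exactly Nesterov's $1/K^2$.

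## 1 INTRODUCTION

Let $f$ be a differentiable convex function. GD with level set teleportation is the iteration

$$
w_k^+\in\mathcal L_k:=\{w: f(w)=f(w_k)\},\qquad w_{k+1}=w_k^+-\eta_k\nabla f(w_k^+). \tag{1}
$$

If $\nabla f$ is $L$-Lipschitz ($f$ is $L$-smooth) and $\eta_k$ is set by exact line-search, the descent lemma gives

$$
f(w_k)-f(w_{k+1})\ge \frac{1}{2L}\|\nabla f(w_k^+)\|^2. \tag{2}
$$

This motivates the usual rule, in which $w_k^+$ maximizes the gradient norm (Zhao et al., 2022).

The guarantees for that rule are modest. Zhao et al. (2024) obtain a Newton-like bound under strong convexity and a Lipschitz Hessian. Mishkin, Bietti and Gower (2025) obtain a global linear rate under Hessian stability. Without stability they prove only the $O(1/K)$ rate of plain GD, and for strongly convex $f$ they show that the rule gives no worst-case improvement with non-adaptive step-sizes. They leave open the complexity of the method once the teleportation oracle is replaced by a solver.

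These results concern one way of choosing $w_k^+$. They do not say how much free movement along level sets can accelerate GD, or where the iterate should move.

We answer both questions. The gradients on $\mathcal L_k$ confine the minimizer to a convex set, which we call the *core*. Our rule teleports to the point of $\mathcal L_k$ nearest the center of the core. The table gives the resulting number of iterations to reach accuracy $\epsilon$, beside the classical first-order complexities (Nemirovski and Yudin, 1983; Nesterov, 1983). Here $R$ is the radius of the initial sub-level set and $\delta_0$ is the initial optimality gap.

| Convex class | Optimal first-order method | Optimal teleportation |
|---|---|---|
| $G$-Lipschitz | $(GR/\epsilon)^2$ | $\Theta\big((GR/\epsilon)^{2/3}\big)$ |
| $L$-smooth | $(LR^2/\epsilon)^{1/2}$ | $\Theta\big((LR^2/\epsilon)^{1/4}\big)$ |
| Condition number $\kappa$ | $\kappa^{1/2}\log(\delta_0/\epsilon)$ | $\Theta\big(\kappa^{1/5}\log(\delta_0/\epsilon)\big)$ |
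| Arbitrary, on $\mathbb R^d$ | $d\log(\delta_0/\epsilon)$ | $\Theta\big(\sqrt d\log(\delta_0/\epsilon)\big)$ |

Our contributions are the following.

- We give one memoryless rule that attains the first three rates without knowing $G$, $L$, $R$ or $\kappa$. Changing the notion of center gives the fourth.
- We prove that all four rates are optimal up to absolute constants, for small $\epsilon$ and large $\kappa$ and $d$. The lower bounds cover every rule that sees $f$ on and above the current level set.
- We show that polynomially many queries per iteration suffice for the $\sqrt d$ rate and for $O(LR^2/K^2)$. Beating the latter in high dimension takes exponentially many queries. This barrier applies to the solver of Mishkin et al. (2025).

### 1.1 Additional Related Work

**Teleportation**: Armenta et al. (2020) teleport neural networks at random using their symmetries. Zhao et al. (2022, 2024) optimize gradient norm, sharpness or curvature over group orbits. Mishkin et al. (2025) and Wu et al. (2025) develop projection-based solvers. We know of no earlier work on the optimal choice of rule.

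**Localization Methods**: The core is the intersection of the half-spaces behind the step-size of Polyak (1969), taken over a whole level set. It is a localization set of the kind used in level methods (Lemaréchal et al., 1995), from which we also borrow the treatment of an unknown optimal value. Centroid cuts are due to Levin (1965) and Newman (1965), and Bubeck et al. (2015) use enclosing balls to explain acceleration. Balancing descent against the movement of a second sequence underlies linear coupling (Allen-Zhu and Orecchia, 2017), and Martínez-Rubio et al. (2026) apply this idea to centers of nested convex sets. The new ingredient here is that a point deep inside the sub-level set must give either a large decrease or a deep cut. The exponent $2/3$ also occurs for ball oracles (Carmon et al., 2020), and $\sqrt d$ phases occur in simulated annealing (Kalai and Vempala, 2006). Both use oracles different from ours.

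**Lower Bounds**: We build on the chain of affine functions of Nemirovski (1994), the local smoothing of Guzmán and Nemirovski (2015), and randomized versions of these (Diakonikolas and Guzmán, 2020). Bubeck et al. (2019) use a wall function to hide such a chain from polynomially many parallel queries. Our walls must hide it from every point on or above a level set.

## 2 TELEPORTING TOWARD THE CENTER

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, differentiable and coercive, with minimizer $w^*$ and minimum $f^*$. Norms are Euclidean. We write

$$
t_k=f(w_k),\quad \delta_k=t_k-f^*,\quad \Delta_k=t_k-t_{k+1},\quad \mathcal S_k=\{f\le t_k\}.
$$

We assume $\|w-w^*\|\le R$ and $\|\nabla f(w)\|\le G$ on $\mathcal S_0$. If $f$ is $L$-smooth and $\mu$-strongly convex ($\mu$-SC), then $\kappa=L/\mu$.

Given a target value $\tau<t_k$, the core is

$$
\mathcal C_k=\{x:\ f(z)+\langle\nabla f(z),x-z\rangle\le\tau\ \text{ for all } z\in\mathcal L_k\}. \tag{3}
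$$

> **Algorithm 1: GD with Center Teleportation**
>
> **Inputs**: $w_0$ and a target $\tau$. For $k=0,1,\dots$:
> 1. Let $c_k$ be the center of $\mathcal C_k$.
> 2. Teleport to a point $w_k^+\in\mathcal L_k$ nearest to $c_k$.
> 3. Set $w_{k+1}=w_k^+-\eta_k\nabla f(w_k^+)$ by exact line-search.

The algorithm stops if $t_k\le\max\{\tau,f^*\}$ or the core is empty. The next two lemmas concern iterations before this happens.

**Lemma 2.1.** *The core is compact and convex, and $\{f\le\tau\}\subseteq\mathcal C_k\subseteq\{f<t_k\}$. Every $x\in\mathcal C_k$ satisfies the inequality in (3) for all $z$ with $f(z)\ge t_k$. In particular, $\mathcal C_{k+1}\subseteq\mathcal C_k$.*

Thus the current level set implies every cut that earlier iterations could supply, and the rule needs no memory. Write $a_k=t_k-\tau$ and $m_k=\|c_{k+1}-c_k\|$.

**Lemma 2.2.** *For any choice of centers $c_k\in\mathcal C_k$, the gradient line at $w_k^+$ passes through $c_k$, and*

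$$
a_k\,a_{k+1}\le \Delta_k\, m_k\,\|\nabla f(w_k^+)\|. \tag{4}
$$

A step that barely lowers $f$ therefore forces the center to move far. Since the cores are nested, this cannot happen often.

### 2.1 Dimension-Free Convergence

The *circumcenter* of a compact set is the center of its smallest enclosing ball.

**Theorem 2.3.** *Run Algorithm 1 with circumcenters and $\tau=f^*$. For every $K\ge1$:*

1. *$\delta_K\le GR/K^{3/2}$.*
2. *If $f$ is $L$-smooth, then $\delta_K\le 64LR^2/K^4$.*
3. *If $f$ is also $\mu$-SC, then $\delta_K\le 2^{-\lfloor K/(9\kappa^{1/5})\rfloor}\,\delta_0$.*

The usual restart argument would turn part 2 into a $\kappa^{1/4}$ rate. Part 3 is faster because strong convexity also forces $f$ to be low at the center of a wide core.

The theorem extends to intermittent schedules. Any steps that do not increase $f$ may be inserted between teleportations, with $K$ counting the teleportations. Knowledge of $f^*$ can also be removed.

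**Proposition 2.4.** *Let $\epsilon<\delta_0$. If $\tau$ is chosen by bisection, then Algorithm 1 reaches $\delta_K\le\epsilon$ in the three settings above after, respectively,*

$$
O\big((GR/\epsilon)^{2/3}\big),\qquad O\big((LR^2/\epsilon)^{1/4}\big),\qquad O\big(\kappa^{1/5}\log(4\kappa\delta_0/\epsilon)\big)
$$

*iterations. No problem constant needs to be known.*

### 2.2 Convergence for Arbitrary Convex Functions

Using centroids removes all dependence on smoothness and conditioning.

**Theorem 2.5.** *Let $0<\epsilon<\delta_0$. Algorithm 1 with centroids and $\tau=f^*+\epsilon/2$ satisfies $\delta_K\le\epsilon$ whenever*

$$
K\ge(1+\sqrt d)\log(2\delta_0/\epsilon).
$$

The classical center of gravity method removes a constant fraction of the volume per step. Here, a step that closes only a $1/\sqrt d$ fraction of the gap shrinks the volume by a factor $\exp(-\Omega(\sqrt d))$.

## 3 LOWER BOUNDS FOR TELEPORTATION

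A rule with full knowledge of $f$ could teleport to the point of $\mathcal L_0$ nearest $w^*$ and finish in one step. A meaningful model must therefore hide the inside of the sub-level set. We hide nothing else. To *observe* $f$ at a point means to learn its germ there, which includes all derivatives that exist.

**Definition 3.1.** A *teleportation method* is a possibly randomized algorithm that knows $f^*$ and the constants of the function class. At iteration $k$ it observes $f$ at every point of the *exterior* $\{f\ge f(w_k)\}$. It then chooses a line, observes $f$ at every point of that line, and selects $w_{k+1}$ on it.

Iteration (1) is the special case in which the line is the gradient line at a point of $\mathcal L_k$. The definition covers Algorithm 1, gradient-norm maximization, any other criterion computed on $\mathcal L_k$, and every line-search.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Fix a teleportation method and $K\ge1$. In each class below there is an $f$ for which the stated bound holds with probability at least $1/2$.*

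1. *Given $G$ and $R$: $\ \delta_K\ge GR/(CK^{3/2})$.*
2. *Given $L$ and $R$: $\ \delta_K\ge LR^2/(CK^4)$.*
3. *Given $\kappa\ge C$: $\ \delta_K\ge\frac13\exp(-CK/\kappa^{1/5})\,\delta_0$.*
4. *Given $d\ge C$: $\ \delta_K\ge\exp(-CK/\sqrt d)\,\delta_0$.*

*In parts 1–3, the dimension is chosen sufficiently large.*

The hard functions contain a chain of affine pieces, each of which decreases along a secret coordinate. Steep walls around the non-negative orthant make the deeper pieces invisible from the exterior. A line can be large in only a few coordinates while it stays in the sub-level set, so each iteration passes only a constant number of pieces on average.

## 4 THE COST OF TELEPORTING

Like the oracle of Mishkin et al. (2025), Algorithm 1 inspects an entire level set. We now limit this inspection.

A *probe* at iteration $k$ is a line chosen by the method. In response, the method observes $f$ at those points of the line that lie in the exterior. One probe can supply a gradient or Hessian-vector product at an exterior point, or locate a crossing of $\mathcal L_k$. An *$N$-probe method* is a teleportation method that makes $N$ adaptive probes per iteration in place of observing the whole exterior.

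The solver of Mishkin et al. starts from $x=w_k$. With $g=\nabla f(x)$, $q=\nabla^2f(x)g$ and a step-size $\rho>0$, it repeats

$$
x\leftarrow x+\frac{1}{\|g\|^2}\Big[\rho q-\Big(\rho\frac{\langle g,q\rangle}{\|g\|^2}+f(x)-f(w_k)\Big)_+g\Big]. \tag{5}
$$

Although it targets the sub-level set, it fits our model.

**Proposition 4.1.** *For convex $f$ and any step-sizes, every point generated by (5) lies in the exterior.*

Two accelerated rates survive a polynomial budget.

**Theorem 4.2.** *The following can be achieved by methods of the form (1).*

1. *If $f$ is $L$-smooth, then $4K^2+1$ probes per iteration give $\delta_K\le24LR^2/K^2$.*
2. *For any $f$ and $0<\epsilon<\delta_0$, $\mathrm{poly}(d,GR/\epsilon)$ probes per iteration give $\delta_K\le\epsilon$ with probability at least $9/10$ once $K\ge2(1+\sqrt d)\log(2\delta_0/\epsilon)$.*

In high dimension, part 1 cannot be improved.

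**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For every $N$-probe method, every $L,R,K$ and every $d\ge CK^3\log(2NK)$, some $L$-smooth convex $f$ on $\mathbb R^d$ with radius at most $R$ has*

$$
\delta_K\ge LR^2/(CK^2)
$$

*with probability at least $1/2$.*

Improving on Nesterov's rate therefore requires $\exp(\Omega(d/K^3))$ probes in total. This holds whatever objective the solver optimizes.

## 5 CONCLUSION

We determined the minimax rates of GD with level set teleportation on four basic convex classes. The best rule beats every first-order method on each of them, without any assumption on the Hessian. With polynomially many probes, teleportation gives linear convergence in $O(\sqrt d\log(1/\epsilon))$ steps, while its best dimension-free rate on smooth convex functions is exactly Nesterov's.

These results count gradient steps and probes. They do not imply a faster running time than accelerated GD. We have not determined the exact complexity of solver (5), for which Theorem 4.3 gives only a lower bound. The best polynomial-budget rate in intermediate dimensions also remains open.

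### References

- Allen-Zhu, Z. and Orecchia, L. (2017). Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*.
- Armenta, M. et al. (2020). Neural teleportation. arXiv:2012.01118.
- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y. and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Bubeck, S., Lee, Y. T. and Singh, M. (2015). A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187.
- Carmon, Y. et al. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Diakonikolas, J. and Guzmán, C. (2020). Lower bounds for parallel and randomized convex optimization. *JMLR* 21.
- Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38.
- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
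- Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- Kalai, A. and Vempala, S. (2006). Simulated annealing for convex optimization. *Math. Oper. Res.* 31.
- Lemaréchal, C., Nemirovskii, A. and Nesterov, Y. (1995). New variants of bundle methods. *Math. Program.* 69.
- Levin, A. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6.
- Martínez-Rubio, D., Bullins, B., Guzmán, C. and Molina, M. (2026). Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
- Mishkin, A., Bietti, A. and Gower, R. M. (2025). Level set teleportation: an optimization perspective. *AISTATS*. arXiv:2403.03362.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
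- Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27.
- Nesterov, Y., Gasnikov, A., Guminov, S. and Dvurechensky, P. (2021). Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.* 36.
- Newman, D. (1965). Location of the maximum on unimodal surfaces. *J. ACM* 12.
- Polyak, B. (1969). Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9.
- Wu, Z. et al. (2025). Teleportation with null space gradient projection for optimization acceleration. arXiv:2502.11362.
- Zhao, B., Dehmamy, N., Walters, R. and Yu, R. (2022). Symmetry teleportation for accelerated optimization. *NeurIPS*.
- Zhao, B., Gower, R. M., Walters, R. and Yu, R. (2024). Improving convergence and generalization using parameter symmetries. *ICLR*.

## A TELEPORTING TOWARD THE CENTER: PROOFS

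**Proof of Lemma 2.1.** The core is an intersection of closed half-spaces, and convexity gives $\{f\le\tau\}\subseteq\mathcal C_k$.

Suppose $f(x)\ge t_k$. The segment $[w^*,x]$ meets $\mathcal L_k$ at some $z$, and $x-z$ is a non-negative multiple of $z-w^*$. Hence $\langle\nabla f(z),x-z\rangle\ge0$, and $x$ violates (3). So $\mathcal C_k\subseteq\{f<t_k\}$, which also gives compactness.

Now let $x\in\mathcal C_k$ and $f(z)\ge t_k$, and put $\phi(s)=f(x+s(z-x))$. There is $s\in(0,1]$ with $\phi(s)=t_k$. Convexity of $\phi$ and (3) give

$$
\phi(1)-\phi'(1)\le\phi(s)-s\phi'(1)\le\phi(s)-s\phi'(s)\le\tau .
$$

The left side equals $f(z)+\langle\nabla f(z),x-z\rangle$. Applying this at iteration $k+1$ to the points $z\in\mathcal L_k$ shows that the cores are nested. ∎

**Proof of Lemma 2.2.** Let $\rho=\|w_k^+-c_k\|>0$. The ball $B(c_k,\rho)$ lies in $\mathcal S_k$, so $w_k^+$ maximizes $f$ over it. The gradient at $w_k^+$ is non-zero, hence a positive multiple of $w_k^+-c_k$. The gradient line therefore contains $c_k$, and $t_{k+1}\le f(c_k)$.

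We have three inequalities:

$$
a_k\le\rho\|\nabla f(w_k^+)\|,\qquad
\rho\|\nabla f(c_k)\|\le t_k-f(c_k)\le\Delta_k, \tag{6}
$$

$$
a_{k+1}\le f(c_k)-\tau\le m_k\|\nabla f(c_k)\|. \tag{7}
$$

The first is (3) with $z=w_k^+$ and $x=c_k$. The second holds because the tangent plane at $c_k$ is at most $t_k$ on $B(c_k,\rho)$. The third is Lemma 2.1 at iteration $k+1$, with $z=c_k$ and $x=c_{k+1}$. Multiplying the first and third and applying the second gives (4). ∎

### A.1 Dimension-Free Convergence: Proofs

**Lemma A.1.** *Let $c_k$ and $r_k$ be the circumcenter and circumradius of $\mathcal C_k$. Then $c_k\in\mathcal C_k$, $r_k\le R$ and $m_k^2\le r_k^2-r_{k+1}^2$. If $f$ is $\mu$-SC, then $\Delta_k\ge\mu r_k^2/2$.*

*Proof.* The circumcenter is a convex combination of points of the set at distance exactly $r_k$ from it. Otherwise, moving it toward their convex hull would shrink the ball. So there is a random vector $X_k\in\mathcal C_k$ with $\mathbb EX_k=c_k$ and $\|X_k-c_k\|=r_k$. In particular, $c_k\in\mathcal C_k$. The bound $r_k\le R$ follows from $\mathcal C_k\subseteq\mathcal S_0$.

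Since $X_{k+1}\in\mathcal C_k$,

$$
r_k^2\ge\mathbb E\|X_{k+1}-c_k\|^2=r_{k+1}^2+m_k^2 .
$$

Strong convexity gives $t_k\ge\mathbb Ef(X_k)\ge f(c_k)+\mu r_k^2/2$, and $f(c_k)\ge t_{k+1}$. ∎

**Proof of Theorem 2.3.** Assume $\delta_K>0$. Here $a_k=\delta_k$, every core contains $w^*$, and $\sum_{k<K}m_k^2\le r_0^2\le R^2$.

*Part 1.* By (4),

$$
\frac1{\delta_{k+1}}-\frac1{\delta_k}=\frac{\Delta_k}{\delta_k\delta_{k+1}}\ge\frac1{Gm_k}.
$$

Jensen's inequality gives $\sum_{k<K}1/m_k\ge K^{3/2}/R$. Summing proves the claim.

*Part 2.* Combining (2) and (4) gives

$$
2Lm_k^2\ge a_k^2a_{k+1}^2/\Delta_k^3. \tag{8}
$$

Combining (7) with $\|\nabla f(c_k)\|^2\le2L(f(c_k)-f^*)$ also gives $2Lm_k^2\ge\delta_{k+1}$. Write $\delta_{k+1}=\theta^3\delta_k$ with $\theta\in(0,1)$. The two bounds become

$$
(2Lm_k^2)^{1/3}\big(\delta_{k+1}^{-1/3}-\delta_k^{-1/3}\big)\ge\max\Big\{\frac{\theta}{1+\theta+\theta^2},\,1-\theta\Big\}\ge\frac6{19}.
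$$

For the last step, use the first term if $\theta\ge2/3$ and the second otherwise. Jensen's inequality gives $\sum_{k<K}m_k^{-2/3}\ge K^{4/3}r_0^{-2/3}$. Summing and cubing,

$$
\delta_K\le2\,(19/6)^3Lr_0^2/K^4\le64Lr_0^2/K^4. \tag{9}
$$

*Part 3.* The radii are non-increasing and $\sum_{j=k}^{k+N-1}\mu r_j^2/2\le\delta_k$. Hence $r_{k+N}^2\le2\delta_k/(\mu N)$. Applying (9) from iteration $k+N$ gives

$$
\delta_{k+2N}\le128\kappa\,\delta_k/N^5 .
$$

With $N=\lceil(256\kappa)^{1/5}\rceil$, the gap halves every $2N\le9\kappa^{1/5}$ iterations. ∎

**Proof of Proposition 2.4.** Maintain a lower bound $\ell\le f^*$, starting from $\ell=t_0-\|\nabla f(w_0)\|\operatorname{diam}\mathcal S_0$. A phase begins with width $U=t_k-\ell$ and uses $\tau=\ell+U/2$. It ends when $a_k\le U/4$ or when the core is empty. In the second case Lemma 2.1 gives $f^*>\tau$, and we set $\ell\leftarrow\tau$. Each phase multiplies the width by at most $3/4$.

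Suppose a phase is still running after $N$ iterations. During these, $a_k,a_{k+1}>U/4$ and $\sum\Delta_k<U/4$. By Jensen's inequality, (4) and (8) give, respectively,

$$
\sum m_k^2\ge\frac{N^3U^2}{16G^2},\qquad \sum m_k^2\ge\frac{N^4U}{8L}.
$$

Since $\sum m_k^2\le R^2$, we get $N\le(4GR/U)^{2/3}$ and $N\le(8LR^2/U)^{1/4}$.

Suppose $f$ is $\mu$-SC and the phase is still running after $2N$ iterations. After the first $N$, the squared circumradius is at most $U/(2\mu N)$. Applying the second bound to the next $N$ gives $N^5\le4\kappa$.

In the three settings, the initial width is at most $2GR$, $2LR^2$ and $4\kappa\delta_0$, respectively. Summing over the phases with $U>\epsilon$ proves the claim. ∎

### A.2 Convergence for Arbitrary Convex Functions: Proofs

**Lemma A.2.** *Let $P'\subseteq P$ be convex bodies, let $c$ be the centroid of $P$, and put $v=\log(\operatorname{vol}P/\operatorname{vol}P')$. If an affine function $Y$ satisfies $Y\ge0$ on $P$ and $Y\ge a>0$ on $P'$, then $Y(c)\ge a/(1+v)$.*

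*Proof.* Let $X$ be uniform on $P$. For $\theta\in[0,1]$, we have $Y\ge\theta a$ on $(1-\theta)P+\theta P'\subseteq P$. By the Brunn–Minkowski inequality, this set has volume at least $e^{-\theta v}\operatorname{vol}P$. Hence

$$
Y(c)=\mathbb EY(X)\ge a\int_0^1e^{-\theta v}\,d\theta\ge\frac a{1+v}.\qquad\blacksquare
$$

**Proof of Theorem 2.5.** Suppose $\delta_K>\epsilon$. Put $\Lambda=\log(2\delta_0/\epsilon)$ and $v_k=\log(\operatorname{vol}\mathcal C_k/\operatorname{vol}\mathcal C_{k+1})$. Every core lies in $\mathcal S_0$ and contains

$$
\{f\le\tau\}\supseteq w^*+\frac{\epsilon}{2\delta_0}(\mathcal S_0-w^*).
$$

Therefore $\sum_{k<K}v_k\le d\Lambda$.

Let $Y(x)=t_k-f(c_k)-\langle\nabla f(c_k),x-c_k\rangle$. Convexity gives $Y\ge0$ on $\mathcal C_k$. Since $f(c_k)\ge t_{k+1}$, Lemma 2.1 gives $Y\ge a_k$ on $\mathcal C_{k+1}$. By Lemma A.2, $\Delta_k\ge Y(c_k)\ge a_k/(1+v_k)$. Thus

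$$
\sum_{k<K}\frac1{1+v_k}\le\sum_{k<K}\frac{\Delta_k}{a_k}\le\log\frac{a_0}{a_K}\le\Lambda .
$$

Cauchy–Schwarz gives $K^2\le\Lambda(K+d\Lambda)$, so $K<(1+\sqrt d)\Lambda$. ∎

## B LOWER BOUNDS FOR TELEPORTATION: PROOFS

We take $w_0=0$ and write $\omega(x)=\max\{0,-x_1,\dots,-x_d\}$. Our instances are Moreau envelopes

$$
f(x)=\min_y\Big\{F(y)+\frac L2\|x-y\|^2\Big\}
$$

of convex coercive functions $F$. Let $\hat x$ be the minimizing $y$, which depends continuously on $x$. We use the following standard facts.

- $f$ is convex, coercive and $L$-smooth, $f\le F$, and $f$ has the same minimum as $F$.
- $\nabla f(x)=L(x-\hat x)\in\partial F(\hat x)$.
- If $F$ is $\mu$-SC, then $f$ is $\mu L/(\mu+L)$-SC.
- If $F\ge h$ and $h$ is $\Gamma$-Lipschitz, then $f\ge h-\Gamma^2/2L$.

**Lemma B.1.** *Let $F'\le F\le\max\{F',T\}$, where $F'$ and $F$ are convex with envelopes $f'$ and $f$. Suppose all subgradients of $F$ on $\{F\le T\}$ have norm at most $\Gamma$. Then $\max\{f,t\}=\max\{f',t\}$ for all $t\ge T+\Gamma^2/2L$.*

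*Proof.* We have $f'\le f$, so it suffices to consider $x$ with $f(x)>t$. Since $f(x)=F(\hat x)+\|\nabla f(x)\|^2/2L$, we must have $F(\hat x)>T$. Then $F=F'$ near $\hat x$. So $\hat x$ is a local, hence global, minimizer in the definition of $f'(x)$, and $f'(x)=f(x)$. ∎

**Lemma B.2.** *Let $f$ be determined by random indices $i_1,\dots,i_J$, with $f^*$ non-random. Let $T_0>\dots>T_J$, and let $b\ge1$ be an integer with $J\ge6b(K+1)$ and $f(0)>T_b$. Suppose the following hold for $b\le m\le J-b$.*

- *(Hiding) The function $\max\{f,T_{m-b}\}$ is determined by $i_1,\dots,i_m$.*
- *(Blocking) Given $i_1,\dots,i_m$ and a line, there is a set of values of $i_{m+1}$, of conditional probability at least $1/2$, that forces $f>T_{m+b}$ on the line.*

*Then every teleportation method has $f(w_K)>T_J$ with probability at least $1/2$.*

*Proof.* Fix the random seed of the method. We define stopping times $J_0=2b<J_1<\cdots$ with this invariant: if $J_k\le J$, then $f>T_{J_k-b}$ at $w_0$ and on the first $k$ lines.

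Suppose $J_k\le J-b$. By the invariant, everything observed before the next line is chosen is determined by $\max\{f,T_{J_k-b}\}$. By hiding, that line is determined by $i_1,\dots,i_{J_k}$. Test its blocking events at $m=J_k,J_k+1,\dots$, and set $J_{k+1}=m+2b$ at the first success. Any test with $m>J-b$ is declared a success, and then $J_{k+1}>J$. This preserves the invariant.

Each test succeeds with conditional probability at least $1/2$, so $\mathbb E[J_{k+1}-J_k]\le2b+1$. Hence $\mathbb EJ_K\le3b(K+1)\le J/2$. By Markov's inequality, $J_K\le J$ with probability at least $1/2$. In that case $f(w_K)>T_J$. ∎

By averaging, the conclusion holds for some fixed choice of the indices.

### B.1 Proof of Theorem 3.2, Parts 1–3

**Construction.** Fix an integer $n\ge1000$ and set

$$
b=140,\quad E=\lceil6b(K+1)/n\rceil,\quad J=nE,\quad s_p=20^{-p},\quad \zeta=s_En^{-3/2}.
$$

Take $d\ge J+256/\zeta^2$, and let $i_1,\dots,i_J$ be distinct, uniformly random coordinates. The function has stages $p=0,\dots,E-1$, each using $n$ of these coordinates. With $\mathbf e_i$ the standard basis, define

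$$
y_0=0,\qquad y_{p+1}=y_p+\frac{3s_p}{\sqrt n}\sum_{j=1}^n\mathbf e_{i_{pn+j}} .
$$

Then $\|y_{p+1}-y_p\|=3s_p$, and $\|y_{p'}-y_p\|\le4s_p$ for $p'\ge p$. Let

$$
H_p(x)=\max\Big\{n^{3/2}\omega(x)-s_p,\ \ \|x-y_p\|-5s_p,\ \ \max_{1\le j\le n}\big[(2-\tfrac jn)s_p-\sqrt n\,x_{i_{pn+j}}\big]\Big\}.
$$

We call these the wall, ball and chain terms. Put

$$
F_p(x)=s_pH_p(x)+\tfrac1n\|x-y_p\|^2,\qquad F=\max_pF_p,
$$

and let $f$ be the envelope of $F$ with $L=n^4$. Since $F$ is $(2/n)$-SC, $f$ is $(1/n)$-SC. All instances agree up to a permutation of coordinates, so $f^*$ is non-random. Also $H_p(y_E)=-s_p$ for every $p$, and $F_0\ge-1$. Therefore $-1\le f^*<0$.

The levels are $T_0=2$ and $T_{pn+j}=(2-j/n)s_p^2$ for $1\le j\le n$. They satisfy $T_{m+1}\le(1-\frac1{2n})T_m$.

In Steps 1–4, write $s=s_p$, $H=H_p(x)$ and $D=\|x-y_p\|$. By definition,

$$
0\le n^{3/2}\omega(x)\le H+s,\qquad D\le H+5s. \tag{10}
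$$

**Step 1: later stages are hidden.** We claim

$$
F_{p'}\le\max\{F_p,s^2\}\quad\text{for all }p'>p. \tag{11}
$$

By (10), the wall, ball and chain terms of $H_{p+1}$ are at most $H+s$, $D+3s$ and $s+(H+s)/n$, respectively. So $H_{p+1}\le H+8s$. Also $\|x-y_{p+1}\|^2\le(D+3s)^2\le D^2+6s(H+8s)$. Since $\frac1{20}+\frac6n\le\frac1{17}$,

$$
F_{p+1}(x)\le\frac{D^2}n+\frac{s(H+8s)}{17}.
$$

If $H\ge s/2$, the right side is at most $F_p(x)$. Otherwise it is at most $31s^2/n+s^2/2\le s^2$. Induction on $p'$ gives (11).

**Step 2: subgradients are small.** We claim that subgradients of $F$ on $\{F\le3s^2\}$ have norm at most $2n^{3/2}s$. At such a point $H\le3s$, so $n^{3/2}\omega(x)\le4s$ and $D\le8s$. Also $F(x)\ge F_p(x)\ge-s^2$. It suffices to bound the subgradients of each $F_{p'}$ that attains $F(x)$.

If $p'\ge p$, then $H_{p'}$ is $n^{3/2}$-Lipschitz and $\|x-y_{p'}\|\le12s$. The norm is at most $n^{3/2}s+24s/n$.

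If $p'<p$, put $s'=s_{p'}\ge20s$, so that $\|x-y_{p'}\|\le4.4s'$. From $F_{p'}(x)\ge-s^2$ we get $H_{p'}(x)>-s'/2$. The wall term is at most $-0.8s'$ and the ball term is at most $-0.6s'$, so only chain terms attain $H_{p'}(x)$.

Each coordinate $i$ used by stage $p'$ has $x_i\ge3s'/\sqrt n-8s$. The chain terms are therefore at most $-s'+8\sqrt n\,s$, which forces $s'\le16\sqrt n\,s$. The norm is then at most

$$
\sqrt n\,s'+9s'/n\le32ns\le2n^{3/2}s .
$$

**Step 3: hiding.** Let $m=pn+j$ with $1\le j\le n$. Form $F'$ from $F$ by deleting all stages after $p$ and the chain terms of stage $p$ after the $j$-th. Then $F'$ is determined by $i_1,\dots,i_m$. Put $T=T_m+68s^2/n\in[s^2,3s^2]$.

Suppose $F(x)>\max\{F'(x),T\}$. By (11), $F(x)=F_p(x)$, and a deleted chain term attains $H$. By (10),

$$
H\le(2-j/n)s+(H+s)/n .
$$

Hence $H\le3s$, and so $H\le(2-j/n)s+4s/n$ and $D\le8s$. This gives $F_p(x)\le T$, a contradiction.

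Thus $F\le\max\{F',T\}$. By Lemma B.1 and Step 2, $\max\{f,t\}$ is determined by $i_1,\dots,i_m$ for all $t\ge T_m+70s^2/n$. Hiding follows, because $T_{m-b}\ge(1+70/n)T_m$ and $T_m\ge s^2$.

**Step 4: blocking.** Since $F\ge\|x\|-5$, we have $f>2$ outside $B(0,8)$. A line meets this ball in a segment, possibly empty. At most $128/\zeta^2$ coordinates exceed $\zeta$ at one of its two endpoints. So, with conditional probability at least $1/2$, $x_{i_{m+1}}\le\zeta$ on the whole segment.

Let $p$ be the stage that uses $i_{m+1}$. Then $F\ge T_{m+1}-s\sqrt n\,x_{i_{m+1}}$. On the segment,

$$
f\ge T_{m+1}-s\sqrt n\,\zeta-\frac{s^2}{2n^3}\ge\Big(1-\frac2n\Big)T_{m+1}>T_{m+b}.
$$

The same estimate with $m=0$ gives $f(0)>T_b$.

**Conclusion.** By Lemma B.2 and $f^*<0$, with probability at least $1/2$,

$$
\delta_K>T_J=400^{-(E-1)}\ge400^{-840(K+1)/n}.
$$

By (11), $f(0)\le2$. Hence $\delta_0\le3$ and $\mathcal S_0\subseteq B(0,8)$, so we may take $R=16$. By Step 2 we may take $G=2n^{3/2}$. The condition number is at most $n^5$.

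For parts 1 and 2, take $n=1000(K+1)$. Then $E=1$ and $\delta_K>1$, while $GR=32n^{3/2}$ and $LR^2=256n^4$. Rescaling the argument and the values gives any prescribed constants. For part 3, take $n=\lfloor\kappa^{1/5}\rfloor$. ∎

### B.2 Proof of Theorem 3.2, Part 4

In fixed dimension we must reuse coordinates, and old chain terms then serve as walls. Set

$$
n=\lfloor\sqrt{d/13}\rfloor\ge10,\quad b=4,\quad J=24(K+1),\quad s_j=(1-1/n)^j,\quad T_j=s_j^2 .
$$

Choose $i_j$ uniformly among the coordinates not used by the previous $n^2$ indices. There are at least $12n^2$ choices. Define

$$
y_j=\sum_{l=1}^js_l\mathbf e_{i_l},\qquad h_j(x)=s_j\,(y_j-x)_{i_j},\qquad W(x)=d\cdot\max\Big\{\omega(x),\ \sum_ix_i-\sum_{l=1}^Js_l\Big\}.
$$

Let $F^{(m)}=\max\{W,h_1,\dots,h_m\}$ and $F=F^{(J)}$. Then $F$ is coercive, $d^{3/2}$-Lipschitz and non-negative, and $F(y_J)=0$. Let $f$ be its envelope, with $L$ so large that $d^3/2L\le T_J/n$. Thus $f^*=0$ and $f\ge F-T_J/n$.

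**Hiding.** If the coordinate $i_j$ was last used at time $l<j$, then

$$
h_j=s_j^2+(s_j/s_l)\,h_l,\qquad s_j/s_l\le e^{-n}\le1/n .
$$

If it was never used, then $h_j\le s_j^2+W/d$. In both cases $h_j\le s_j^2+F/n$. So $F(x)=h_j(x)$ implies $F(x)\le s_j^2/(1-1/n)\le T_{j-1}$.

This proves $F\le\max\{F^{(m)},T_m\}$, and in particular $\delta_0\le1$. By Lemma B.1, $\max\{f,T_{m-1}\}$ is determined by $i_1,\dots,i_m$. Hence so is $\max\{f,T_{m-b}\}$.

**Blocking.** Suppose $F^{(m)}(x)\le T_m$. A coordinate last used at time $l\le m$ has $(y_m-x)_i\le s_m^2/s_l$. An unused coordinate has $(y_m-x)_i\le s_m^2/d$. Summing gives $\|(y_m-x)_+\|_1\le(n+1)s_m$. The bound on $W$ also gives

$$
\sum_i(x-y_m)_i\le\sum_{l>m}s_l+s_m^2/d\le ns_m .
$$

Therefore $\|(x-y_m)_+\|_1\le3ns_m$.

A line meets $\{F^{(m)}\le T_m\}$ in a segment, possibly empty. At most $6n^2$ coordinates have $(x-y_m)_i>s_m/n$ at one of its endpoints. With conditional probability at least $1/2$, the index $i_{m+1}$ is not among them. Then, on the segment,

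$$
h_{m+1}\ge s_{m+1}(s_{m+1}-s_m/n)\ge(1-3/n)T_m .
$$

Off the segment, $F>T_m$. So $f\ge(1-4/n)T_m>T_{m+4}$ on the whole line. Likewise, $f(0)\ge T_1-1/n>T_4$.

Lemma B.2 now gives $\delta_K>(1-1/n)^{48(K+1)}\ge\exp(-CK/\sqrt d)\,\delta_0$ with probability at least $1/2$. ∎

## C THE COST OF TELEPORTING: PROOFS

**Proof of Proposition 4.1.** Suppose $f(x)\ge f(w_k)$. Convexity gives $\langle g,q\rangle\ge0$, so the argument of $(\cdot)_+$ in (5) is non-negative. The new point $x'$ then satisfies $\langle g,x'-x\rangle=f(w_k)-f(x)$. By convexity, $f(x')\ge f(w_k)$. The claim follows by induction. ∎

**Lemma C.1.** *Suppose $f(z)<t_k\le t_0$ and $\zeta>0$. At most $4R^2/\zeta^2$ probes find a point $u\in\mathcal L_k$ whose gradient line passes within distance $\zeta$ of $z$.*

*Proof.* Start from $u=w_k$. Let $\nu=\nabla f(u)/\|\nabla f(u)\|$, and let $h$ be the distance from $z$ to the line $u+\mathbb R\nu$. If $h>\zeta$, replace $u$ by the point $u'$ where the ray $z+\mathbb R_+\nu$ meets $\mathcal L_k$. Convexity gives $\langle\nu,u'-u\rangle\le0$, so

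$$
\|u'-z\|^2\le\langle\nu,u-z\rangle^2=\|u-z\|^2-h^2 .
$$

The initial squared distance is at most $4R^2$, which bounds the number of replacements. ∎

**Proof of Theorem 4.2, part 1.** We adapt the segment search of Nesterov et al. (2021) so that every step starts on the level set. Keep an auxiliary point $z$, initially $w_0$. Probe a line through $w_k$ and $z$, choose $w_k^+$ as follows, and use exact line-search.

*Case A: $f(z)\ge t_k$.* Let $w_k^+$ be the point of $[w_k,z]\cap\mathcal S_k$ closest to $z$, and let $g=\nabla f(w_k^+)$. Then $w_k^+\in\mathcal L_k$ and $\langle g,z-w_k^+\rangle\ge0$, so $\langle g,z-w^*\rangle\ge\delta_k$. Update $z\leftarrow z-\delta_kg/\|g\|^2$. By (2), this decreases $\|z-w^*\|^2$ by at least

$$
\frac{\delta_k^2}{\|g\|^2}\ge\frac{\delta_k\delta_{k+1}}{2L\Delta_k}.
$$

*Case B: $f(z)<t_k$.* Obtain $w_k^+$ from Lemma C.1 with $\zeta=R/K$, and replace $z$ by its projection onto the gradient line. The new $z$ lies on the searched line, so the next iteration is in Case A.

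The first iteration is in Case A, so at least $K/2$ iterations are. Throughout, $\|z-w^*\|\le2R$. Each iteration in Case B therefore increases $\|z-w^*\|^2$ by at most $4R\zeta$, for a total of at most $2R^2$. Assuming $\delta_K>0$, we obtain

$$
\sum_{\text{Case A}}\frac{\delta_k\delta_{k+1}}{\Delta_k}\le6LR^2,\qquad \sum_{\text{Case A}}\frac{\Delta_k}{\delta_k\delta_{k+1}}\le\frac1{\delta_K}.
$$

Cauchy–Schwarz gives $K^2/4\le6LR^2/\delta_K$. ∎

**Proof of Theorem 4.2, part 2.** Let $P\subseteq B(w_0,2R)$ be a convex body containing some ball of radius $r$. We use two classical facts.

- Given a separation oracle for $P$, one can sample within total variation $\gamma$ of the uniform distribution with $\mathrm{poly}(d,R/r,1/\gamma)$ calls (Grötschel et al., 1988; Dyer et al., 1991).
- The centroid $c$ satisfies $c-(P-c)/d\subseteq P$ (Minkowski–Radon). Hence $B(c,r/(d+1))\subseteq P$.

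Put $\tau=f^*+\epsilon/2$, $r=\epsilon/2G$ and $\zeta=r/(4(d+1))$. Let $P_k$ be the set of $x\in\mathcal S_k$ with $\ell_j(x)\le\tau$ for all $j<k$, where the tangent planes $\ell_j$ are defined below. Then $P_k\supseteq\{f\le\tau\}\supseteq B(w^*,r)$, and one probe answers a separation query for $P_k$.

By Chebyshev's inequality, the mean of polynomially many samples lies within $\zeta$ of the centroid $c_k$ of $P_k$. We can make this hold at all iterations with probability at least $9/10$. Lemma C.1 then gives $w_k^+$ whose gradient line contains a known point $c_k'$ with $\|c_k'-c_k\|\le2\zeta$. Use exact line-search, and let $\ell_k$ be the tangent plane of $f$ at $c_k'$.

The function $Y=t_k-\ell_k$ is non-negative on $P_k$ and at least $a_k$ on $P_{k+1}$. Since $2c_k'-c_k\in P_k$, we have $Y(c_k')\ge Y(c_k)/2$. With $v_k=\log(\operatorname{vol}P_k/\operatorname{vol}P_{k+1})$, Lemma A.2 gives

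$$
\Delta_k\ge Y(c_k')\ge\frac{a_k}{2(1+v_k)} .
$$

As in the proof of Theorem 2.5, $\delta_K>\epsilon$ implies $K^2\le2\Lambda(K+d\Lambda)$. Hence $K<2(1+\sqrt d)\Lambda$. ∎

**Proof of Theorem 4.3.** Let $n=5(K+1)$, and let $v_1,\dots,v_n$ be a uniformly random orthonormal family. Define

$$
F^{(m)}(x)=\max\Big\{\|x\|-5,\ \max_{j\le m}\big[2-\tfrac jn-\sqrt n\langle v_j,x\rangle\big]\Big\}.
$$

Let $f^{(m)}$ be its envelope with $L=n^2$, and put $F=F^{(n)}$ and $f=f^{(n)}$. Each $F^{(m)}$ is $\sqrt n$-Lipschitz. So $f^{(m)}\ge F^{(m)}-\frac1{2n}$ and $\|\hat x-x\|\le n^{-3/2}$.

By rotation invariance $f^*$ is non-random, and evaluating at $3n^{-1/2}\sum_jv_j$ shows $f^*<0$. Also $\mathcal S_0\subseteq B(0,8)$, so we may take $R=16$.

Call $x$ *$m$-blind* if $|\langle v_j,x\rangle|\le\|x\|/(10n^{3/2})$ for all $j>m$. Such a point has two properties.

**(a)** *Either $f=f^{(m)}$ near $x$, or $f^{(m)}(x)\le f(x)<2-(m-2)/n$.*

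Let $\hat x$ be the minimizer defining $f^{(m)}(x)$. At $\hat x$, every term with $j>m$ is at most $A:=2-m/n+\|x\|/(10n)$. If $F^{(m)}(\hat x)>A$, then $F=F^{(m)}$ near $\hat x$, and so $f=f^{(m)}$ near $x$. Otherwise $\|x\|-6\le A$, which forces $\|x\|\le10$. Then

$$
f(x)\le F(\hat x)+\tfrac1{2n}\le A+\tfrac1{2n}<2-(m-2)/n .
$$

**(b)** *If $m<n$, then $f(x)\ge2-(m+3)/n$.*

This follows from the term $j=m+1$ if $\|x\|\le10$, and from the term $\|x\|-5$ otherwise.

Fix the seed of the method and simulate it. Give it the initial value $f^{(5)}(0)$. At iteration $k$, answer the probes using $f^{(5k+5)}$ and the line-search using $f^{(5k+10)}$. All $N+1$ lines of iteration $k$ then depend only on $v_1,\dots,v_{5k+5}$.

Given these vectors, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Hence $\Pr(|\langle v_j,u\rangle|>\alpha)\le2\exp(-d\alpha^2/4)$ for each fixed unit vector $u$. Every line lies in the span of two orthonormal vectors. Taking $\alpha=1/(15n^{3/2})$, all points on the lines of iteration $k$ are $(5k+5)$-blind, for every $k<K$, except with probability

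$$
4K(N+1)\,n\exp\big(-d/(900n^3)\big)\le1/2 .
$$

On this event, we show by induction that the simulation equals the true run and that $t_k\ge2-(5k+3)/n$. The origin is $0$-blind, so (b), and (a) with $m=5$, give the case $k=0$. For the inductive step:

1. By (a) with $m=5k+5$, the functions $f$ and $f^{(m)}$ agree near every probed point at which either is at least $t_k$. So the probes are answered correctly.
2. By (b), $f\ge2-(5k+8)/n$ on the searched line. This gives the bound on $t_{k+1}$.
3. By (a) with $m=5k+10$, the line-search is then also answered correctly.

Thus $\delta_K>t_K>1$, while $LR^2=256n^2=O(K^2)$. Averaging over the $v_j$ and rescaling completes the proof. ∎
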